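# Uniform concentration inequalities with independence as unconfirmed knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Kato's inequality bounds, by an observable quantity, how far the sum of the conditional probabilities of one fixed event can exceed its count. It holds under arbitrary dependence, and it is efficient when an unconfirmed guess about the data is right. We determine the Borel-parametrized classes of events for which this can be done for all events at once, when the guess is merely that the data are i.i.d. The answer is a dichotomy governed by a combinatorial parameter, the ordering number. Fix a failure probability below $1/2$. If the ordering number is finite, some bound that is valid for every adapted sequence is $O(\sqrt n\ln^2 n)$ with high probability on all exchangeable data. If it is infinite, every valid bound is at least $n/4$, with probability above $1/2$, on some i.i.d. data. Classes definable in o-minimal expansions of the real field are of the first kind. Using an amalgamation theorem of Otto, we construct a class of the second kind, with VC dimension at most two, for which a correct but unconfirmed guess of the law does give a sublinear bound.

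## 1. Introduction

In any sequence of correlated observations, the number of occurrences of a fixed event is probably close to the sum of its conditional probabilities given the past. Often, however, the event is chosen after the data have been seen. It may be a threshold, an acceptance region, or the error set of a fitted classifier. One then needs an inequality for a whole class of events. The classical inequalities of this sort are of two types, and each has a drawback.

The first type has no statistical premise and uses a constant boundary value. Such a value can be $o(n)$ exactly when the class has finite Littlestone dimension [2, 3]. This excludes even the half-lines, because a source can defeat them by running a binary search.

The second type covers all classes of finite VC dimension, but assumes independence [4] or smoothness of the conditional laws [5]. These premises cannot be confirmed from the one sequence that is observed.

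Kato [1] met a similar difficulty for a single sum. He resolved it by letting the boundary value depend on the observed values and on a guess. His inequality remains true when the guess is wrong, and he asked whether the guess can be dispensed with. For a single event it can, at a small cost [6, 7, 8]. For half-lines, Mineiro and Howard [9] gave data-dependent bands that are valid under arbitrary dependence. Hultberg, Zachariah and Ribeiro [10] gave such bands with width $O(\sqrt{n\ln n})$, on the scale of counts, for exchangeable data.

Here we treat an arbitrary class, subject only to Borel parametrization. We ask when an inequality with no statistical premise can be useful on all i.i.d. data, and we give a necessary and sufficient condition. There is no intermediate rate: either the i.i.d. rate is attained up to logarithms, or the worst-case boundary value is linear in $n$. We also show that, for classes of events, Kato's question can have a negative answer. There is a class for which an unconfirmed guess of the law cannot be replaced by anything learned from the data.

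Section 2 states the results and Section 3 explains the ideas. Sections 4 to 6 contain the proofs. Section 7 compares the results with earlier ones, and Section 8 concludes.

## 2. Main results

Let $\mathcal X$ and $\Theta$ be standard Borel spaces, and let $\mathcal C=\{C_\theta\}_{\theta\in\Theta}$ be a nonempty class such that $\{(\theta,x):x\in C_\theta\}$ is Borel. Throughout, $n\ge2$, $0<\epsilon<1$ and $[n]=\{1,\dots,n\}$. For $X_1,\dots,X_n\in\mathcal X$ adapted to a filtration $\{\mathcal F_m\}$, let $P_m$ be the conditional law of $X_m$ given $\mathcal F_{m-1}$. Put
$$
S(C)=\sum_{m=1}^n 1_C(X_m),\qquad \Lambda(C)=\sum_{m=1}^nP_m(C),\qquad \Gamma=\sup_{C\in\mathcal C}\big(\Lambda(C)-S(C)\big).
$$
Probability spaces are completed, so that $\Gamma$ is measurable. A Borel function $B:\mathcal X^n\to\mathbb R$ is an **$\epsilon$-valid boundary** if
$$P\big(\Gamma>B(X_1,\dots,X_n)\big)\le\epsilon$$
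for every filtration and every adapted sequence.

A *tree of depth $k$* is a family of points $x_v\in\mathcal X$ indexed by the binary words $v$ of length $1,\dots,k$. Its *branch* $b\in\{0,1\}^k$ is the sequence $(x_{b_1},x_{b_1b_2},\dots,x_b)$. The tree is **hiding** if, for every $b$, some $C_b\in\mathcal C$

- contains no point of the branch $b$, and
- contains $x_{b_1\cdots b_{j-1}0}$ for every $j$ with $b_j=1$.

An *ordering rule of length $k$* is a Borel set $G\subseteq\mathcal X^k$ that contains at least one rearrangement of every $k$-tuple, with repetitions allowed. The rule is **safe** if every hiding tree of depth $k$ has a branch outside $G$. The **ordering number** of $\mathcal C$ is the least $k\ge2$ for which there is a safe rule, and is infinite if there is none.

For example, take the half-lines $(-\infty,\theta]$. In a hiding tree of depth 2, the set $C_{01}$ contains $x_{00}$ but not $x_0$. The branch $00$ is therefore strictly decreasing. So the rule $\{(x,y):x\le y\}$ is safe, and the ordering number is 2.

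**Theorem 1.**

(a) *If $\mathcal C$ has finite ordering number $k$, there is an $\epsilon$-valid boundary $B$ such that, for every exchangeable sequence,*
$$P\big(B(X_1,\dots,X_n)\le c_k\sqrt n\,\ln^2(n/\epsilon)\big)\ge1-e^{-\sqrt n}.$$
*The constant $c_k$ depends only on $k$.*

(b) *If the ordering number is infinite and $\epsilon<1/2$, then for every $\epsilon$-valid boundary $B$ there is a finitely supported law $\mu$ with $\mu^n(B\ge n/4)>1/2$.*

Thus a very weak inequality at one sample size implies a nearly optimal one at all sample sizes.

The boundary in (a) is explicit. Fix a rule $G$ of length $k$ and a sequence $x_1,\dots,x_n$. For $t\ge1$, call $T\subseteq[n]$ **$t$-rich** if there is a family of increasing tuples from $T$, of lengths $0,\dots,k$, with the following properties.

- It contains the empty tuple and is closed under taking initial segments.
- Each member of length less than $k$ has at least $t$ one-step extensions in the family.
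- Each member $(i_1,\dots,i_k)$ satisfies $(x_{i_1},\dots,x_{i_k})\in G$.

For $K\ge1$, call the sequence **$K$-regular** if every $T$ with $|T|\ge\sqrt{Kn}$ is $|T|^2/(Kn)$-rich. Regularity can be checked from the observed values.

**Theorem 2.** *Let $G$ be an ordering rule of length $k\ge2$.*

(a) *If $G$ is safe, then for every $K\ge1$ and every adapted sequence,*
$$
P\Big((X_1,\dots,X_n)\text{ is $K$-regular and }\ \Gamma>3\log_2(2n)\sqrt{Kn\,\big(4k\ln n+\ln(4/\epsilon)\big)}\Big)\le\epsilon. \tag{1}
$$

(b) *There is a constant $c'_k$, depending only on $k$, such that every exchangeable sequence is $(c'_k\ln n)$-regular with probability at least $1-e^{-\sqrt n}$.*

Three consequences are immediate. First, integrating over $u$ shows that a valid boundary also bounds $\sum_m\big(E(f(X_m)|\mathcal F_{m-1})-f(X_m)\big)$, simultaneously for all $f:\mathcal X\to[0,1]$ whose level sets $\{f>u\}$ lie in $\mathcal C$. Second, deviations of the other sign are governed by the class of complements. Third, using $\epsilon/n^2$ at sample size $n$ gives validity for all $n$ at once.

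For many familiar classes we can also retain the gain for biased events that motivated Kato. His discussion suggests a boundary proportional to $\sqrt{(1-\Delta^2)n}$, where $\Delta$ is the observed bias. The next theorem gives this shape uniformly, with logarithmic corrections. It applies to half-spaces, to semialgebraic sets of bounded complexity and, by [11], to the level sets of a neural network of fixed architecture with ReLU or sigmoid units.

**Theorem 3.** *Suppose that $\mathcal X$, $\Theta$ and $\{(\theta,x):x\in C_\theta\}$ are definable in an o-minimal expansion of the real field. There are a constant $c$, depending only on the class, and a statistic $R=R(X_1,\dots,X_n)$ with the following properties. Put $\ell=\ln(1/\epsilon)+c\ln^2n$ and $\Delta_C=1-2S(C)/n$. For every adapted sequence, with probability at least $1-\epsilon$,*
$$
\Lambda(C)-S(C)\le\sqrt{\tfrac12(1-\Delta_C^2)\,n\ell}+3\ell+cR\ln n\qquad\text{for all }C\in\mathcal C .
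$$
*For every exchangeable sequence, $P(R>c\ln(n/\epsilon))\le\epsilon$. In particular, the ordering number is finite.*

Theorem 1(b) concerns boundaries that are chosen without a guess of the law. This restriction matters.

**Theorem 4.** *There is a class of VC dimension at most 2 on a countable set with both of the following properties.*

(a) *For every law $\mu$ there is an $\epsilon$-valid boundary $B_\mu$ whose expectation under $\mu^n$ is at most $c\,n^{9/10}\ln^2(n/\epsilon)$, where $c$ is an absolute constant.*

(b) *The ordering number is infinite.*

The boundary $B_\mu$ remains valid when the guess $\mu$ is false. By Theorem 1(b), no single valid boundary is sublinear for all laws. This includes boundaries that first estimate the law from part of the data.

## 3. Key ideas

### 3.1 The first key

Kato's boundary depends on the observed sum. Ours depends on the order of the observations. A source that walks down a hiding tree produces a deviation of order $n$, and a safe rule forces some of these walks to show an unusual order. It is therefore enough to confirm that the orders allowed by the rule occur abundantly. Independence itself need not be confirmed.

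### 3.2 The second key

Safety can be unfolded into a strategy in a game of length $k$. The strategy produces predictable sets that contain many observations, yet avoid the points of $C$ in a second, unobserved sample. A linear inequality of Kato's type transfers their counts from the observed sample to the unobserved one. Regularity supplies the guesses needed to tune that inequality.

### 3.3 The third key

A rule may allow only one of the $k!$ orders of each $k$-set. Even so, the number of orders of $s$ items that are not $t$-rich is only $(t\cdot O(\ln n))^s$. Comparing this with $s!$ shows that, in a random order, all sufficiently large sets are rich. The threshold for $|T|$ is near $\sqrt n$, as it is for increasing subsequences.

## 4. Proofs of Theorems 1 and 2

### 4.1 A second sample

Enlarge the probability space by variables $X'_1,\dots,X'_n$ which, given $\mathcal F_n$, are independent with laws $P_1,\dots,P_n$. This is the usual decoupled tangent sequence [12]. We call its terms *ghosts* and write $S'(C)$ for their count in $C$.

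Let $\mathcal G_m$ be generated by $\mathcal F_m$ and $X'_1,\dots,X'_m$. Given $\mathcal G_{m-1}$, the variables $X_m$ and $X'_m$ are independent with law $P_m$. Given $\mathcal F_n$, the count $S'(C)$ has mean $\Lambda(C)$ and variance at most $n/4$. Cantelli's inequality gives
$$P\big(S'(C)\ge\Lambda(C)-\sqrt n/2\ \big|\ \mathcal F_n\big)\ge1/2. \tag{2}$$
This holds outcome by outcome, so $C$ may depend on $\mathcal F_n$.

**Lemma 1.** *Let the sets $D_m$ be determined by $\mathcal G_{m-1}$, and put $N=\sum_m1_{D_m}(X_m)$ and $N'=\sum_m1_{D_m}(X'_m)$. For $\lambda,\ell>0$,*
$$P\big(N'<(1-\lambda)N-\ell/\lambda\big)\le e^{-\ell}.$$
*The same holds with $N$ and $N'$ exchanged.*

*Proof.* The difference $\xi_m=1_{D_m}(X_m)-1_{D_m}(X'_m)$ is conditionally symmetric. Since $\cosh\lambda\le e^{\lambda^2/2}$, the partial products of $\exp(\lambda\xi_m-\lambda^2\xi_m^2/2)$ form a supermartingale. Also $\sum_m\xi_m^2\le N+N'$. So, outside an event of probability at most $e^{-\ell}$,
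$$N-N'\le\lambda(N+N')/2+\ell/\lambda.$$
If $N'\le N$ this gives the claim. Otherwise the claim is trivial. ∎

### 4.2 Patches

Let $G$ be safe. A *state* is a list $\sigma=((a_1,w_1),\dots,(a_j,w_j))$ with $0\le j\le k$, $a_i\in\mathcal X$ and $w_i\in\mathcal X\cup\{*\}$. A set $C$ *fits* $\sigma$ if it contains no $a_i$ and contains every $w_i\ne*$. We write $\sigma(a,w)$ for $\sigma$ with one pair appended.

Define *live* states by backward induction.

- A state of length $k$ is live if $(a_1,\dots,a_k)\in G$ and some member of $\mathcal C$ fits it.
- A shorter state $\sigma$ is live if there are $x,y\in\mathcal X$ such that $\sigma(x,*)$ and $\sigma(y,x)$ are both live.

All other states are *dead*. Suppose the empty state were live. Unfolding the definition, with $x_{v0}=x$ and $x_{v1}=y$ at each word $v$, would give a hiding tree with all its branches in $G$. Hence the empty state is dead.

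For $\sigma$ of length less than $k$, put $A(\sigma)=\{x:\sigma(x,*)\text{ is live}\}$. If $\sigma$ is dead, then
$$
x\notin A(\sigma)\ \Rightarrow\ \sigma(x,*)\text{ is dead},\qquad
w\in A(\sigma)\ \Rightarrow\ \sigma(y,w)\text{ is dead for all }y. \tag{3}
$$
The live states form a projection of a Borel set. They are therefore universally measurable, which is enough for Lemma 1.

A *patch* consists of a time interval $(u,v]$, with integers $0\le u<v\le n$, and a state $\sigma$ of length less than $k$. Each $a_i$ must be an observation of index at most $u$, and each $w_i$ must be $*$ or a ghost of index at most $u$. The patch *covers* $X_m$, or $X'_m$, if $m\in(u,v]$ and that point lies in $A(\sigma)$. It is *clean* for $C$ if it covers no ghost that lies in $C$.

A patch is named by its interval and its indices. There are at most $n^2-1$ intervals, and at most $n^2$ options for each of the $k-1$ pairs, counting its absence. Including one void patch that covers nothing, there are at most $n^{2k}$ names.

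**Lemma 2.** *Let $C\in\mathcal C$, and let $T\subseteq\{m:X_m\notin C\}$ be $t$-rich. Some patch that is clean for $C$ covers $X_m$ for at least $t$ indices $m\in T$.*

*Proof.* We maintain a member $(i_1,\dots,i_j)$ of the family that witnesses richness, together with a dead state $\sigma$ fitted by $C$. The state has first coordinates $X_{i_1},\dots,X_{i_j}$ and uses only ghosts of index at most $i_j$. We start with the empty tuple, the empty state and $i_0=0$.

Let $I$ be the set of indices that extend the current tuple in the family, and let $v=\max I$. Consider the patch with state $\sigma$ and interval $(i_j,v]$.

- If it covers a ghost $X'_m\in C$, put $i_{j+1}=v$ and append $(X_v,X'_m)$ to $\sigma$.
- Otherwise, if it fails to cover $X_m$ for some $m\in I$, put $i_{j+1}=m$ and append $(X_m,*)$.
- Otherwise, it is clean and covers $|I|\ge t$ observations indexed by $T$, and we stop.

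By (3), the first two cases preserve all the requirements. We cannot reach $j=k$, because a state fitted by $C$ whose first coordinates form a member of $G$ is live. So the third case occurs. ∎

### 4.3 Proof of Theorem 2(a)

Put
$$\ell=4k\ln n+\ln(4/\epsilon),\qquad \ell_i=2^i\ell,\qquad \lambda_i=2^i\sqrt{\ell/(Kn)}.$$
In a list of patches, *group $i$* consists of the positions $2^i,\dots,2^{i+1}-1$.

Fix $i\ge0$ and a list of $2^{i+1}-1$ names. Let $N_i$ count the observations that are covered by group $i$ and by no earlier patch, and let $N_i'$ count the ghosts in the same way. These are counts in predictable sets, so Lemma 1 applies. There are at most $\exp(2^i\cdot4k\ln n)$ such lists. Hence, outside an event $\mathcal B$ of probability at most $\sum_{i\ge0}(\epsilon/4)^{2^i}\le\epsilon/2$,
$$N_i'\ge(1-\lambda_i)N_i-\ell_i/\lambda_i\qquad\text{for all $i$ and all lists.} \tag{4}$$

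Suppose that (4) holds and that the observations are $K$-regular. Fix any $C\in\mathcal C$ and put $T_0=\{m:X_m\notin C\}$. As long as $|T_r|\ge\sqrt{Kn}$, Lemma 2 gives a clean patch covering at least $|T_r|^2/(Kn)$ observations indexed by $T_r$. Append it to the list, and remove all the indices of covered observations to obtain $T_{r+1}$.

Since $s-s^2/(Kn)\le(1/s+1/(Kn))^{-1}$ and $|T_0|\le Kn$, induction gives
$$|T_r|\le Kn/(r+1).$$
The process stops after at most $n$ steps, so at most $\log_2(2n)$ groups are used. Complete the last group with void patches.

Let $N_i^0$ be the number of indices removed by group $i$. Then $N_i^0\le N_i$ and $N_i^0\le|T_{2^i-1}|\le2^{-i}Kn$. We may replace $N_i$ by $N_i^0$ in (4). This is clear if $\lambda_i\le1$, and otherwise the new right side is negative. Therefore
$$N_i^0-N_i'\le\lambda_i2^{-i}Kn+\ell_i/\lambda_i=2\sqrt{Kn\ell}.$$
All the patches are clean, so $n-S'(C)\ge\sum_iN_i'$. The stopping rule gives $n-S(C)\le\sqrt{Kn}+\sum_iN_i^0$. Subtracting, we obtain
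$$S'(C)-S(C)\le\sqrt{Kn}+2\log_2(2n)\sqrt{Kn\ell}\le3\log_2(2n)\sqrt{Kn\ell}-\sqrt n/2. \tag{5}$$

On the event in (1), inequality (2) shows that (5) fails for some $C$ with conditional probability at least $1/2$. In that case $\mathcal B$ occurs. So the event in (1) has probability at most $2P(\mathcal B)\le\epsilon$. ∎

### 4.4 Proof of Theorem 2(b)

Put $q=2^{k-1}$. We need two known combinatorial facts and include their short proofs. The first is a many-valued Sauer–Shelah lemma, as in [13]. A family $\mathcal H\subseteq[M]^s$ *contains a $d$-box* if its restriction to some $d$ coordinates includes a product of $q$-element sets.

**Lemma 3.** *If $\mathcal H\subseteq[M]^s$ contains no $(d+1)$-box, then $|\mathcal H|\le q^sM^{qd}$.*

*Proof.* We use induction on $s$, the case $s=0$ being clear. Let $\mathcal H'$ be the restriction to the first $s-1$ coordinates. For a $q$-element set $Y\subseteq[M]$, let $\mathcal H_Y$ consist of the members of $\mathcal H'$ that can be extended by every value in $Y$. Then $\mathcal H_Y$ contains no $d$-box, and it is empty if $d=0$. Since $j\le q-1+\binom jq$ for every $j\ge0$,
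$$|\mathcal H|\le(q-1)|\mathcal H'|+\sum_Y|\mathcal H_Y|\le(q-1)q^{s-1}M^{qd}+M^qq^{s-1}M^{q(d-1)}=q^sM^{qd}.\qquad∎$$

The second is the basic divide-and-conquer bound for stabbing interval chains [14].

**Lemma 4.** *Let $M=2^h\ge2$. There is a family of at most $Mh^{k-2}$ partitions of $[M]$ into $k$ intervals such that every $q$-element set meets all the intervals of one of them.*

*Proof.* Let $Y_0$ be a $q$-element set. For $j=1,\dots,k-1$, bisect the smallest dyadic interval that contains $Y_{j-1}$, and let $Y_j$ be a larger one of the two parts of $Y_{j-1}$. Both parts are nonempty because $|Y_{j-1}|\ge2^{k-j}\ge2$. The $k-1$ discarded parts and $Y_{k-1}$ are pairwise separated by the $k-1$ cuts, so each of the $k$ resulting intervals meets $Y_0$.

The bisected intervals are nested. There are fewer than $M$ choices for the innermost one, and then at most $h$ choices for each of the others. ∎

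Now consider distinct items, each carrying a value in $\mathcal X$, and fix an integer $t\ge1$. Given a linear order of the items, call an increasing $k$-tuple *good* if its values form a member of $G$. Call the order *poor* if the set of items is not $t$-rich. A restriction of a poor order is poor.

A poor order of $d$ items has fewer than $ktd^{k-1}$ good tuples. To see this, start with all the good tuples. Whenever an initial segment of length $j<k$ of a surviving tuple has fewer than $t$ one-step extensions among the survivors, delete all tuples that begin with it. This deletes fewer than $td^{k-j-1}$ tuples, and it happens at most $d^j$ times for each $j$. If any tuple survived to the end, the survivors would witness richness.

**Lemma 5.** *A set of $s\le n$ items has at most $(\gamma_k\,t\ln n)^s$ poor orders, where $\gamma_k\ge1$ depends only on $k$.*

*Proof.* Let $\phi(z)$ be the least number, at least 1, such that every set of $s\le z$ items has at most $\phi(z)^s$ poor orders. Since $s!\le s^s$, we have $\phi(z)\le z$ for $z\ge1$. Put $d_0=k^{2k+1}t$ and $\tau=qd_0$. We claim that, for $u\ge2$ and $L=\log_2u$,
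$$\phi(\tau u)\le2q\,\phi(3\tau L^{k-1}). \tag{6}$$

It is enough to treat $s$ items with $3\tau L^{k-1}<s\le\tau u$. Let $M=2^h$ be the largest power of two not exceeding $s/(\tau L^{k-1})$. Then $1\le h\le L$. Cut each poor order into $M$ consecutive blocks of size at most $\lceil s/M\rceil\le3\tau L^{k-1}$, and colour each item by the number of its block. Let $\mathcal H\subseteq[M]^s$ be the family of colourings so obtained.

Put $d=Mh^{k-2}d_0$ and suppose that $\mathcal H$ contains a $(d+1)$-box. By Lemma 4, there are $d_0$ coordinates of the box whose $q$-element sets all meet the $k$ intervals of one partition. For each of these items, choose one of the $k$ intervals independently and uniformly, and give the item an available colour in that interval. Every outcome is consistent with some poor order.

Each set of $k$ items has an arrangement in $G$, and the colours force this arrangement with probability at least $k^{-k}$. So some poor order of the $d_0$ items has at least
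$$k^{-k}\binom{d_0}{k}\ge k^{-2k}d_0^k=kt\,d_0^{k-1}$$
good tuples, which is impossible.

Lemma 3 now gives $|\mathcal H|\le q^s2^{\tau Mh^{k-1}}\le(2q)^s$. A poor order is determined by its colouring and by the poor orders inside its blocks. This proves (6).

Apply (6) first with $u=n$ and then with $u=3(\log_2n)^{k-1}$. We obtain
$$\phi(n)\le(2q)^2\cdot3\tau\,\Big(\log_2\big(3(\log_2n)^{k-1}\big)\Big)^{k-1}\le\gamma_k\,t\ln n.\qquad∎$$

An exchangeable sequence keeps its law under an independent uniform permutation. We may therefore fix the values of $n$ items and order the items uniformly at random.

Put $K=2e^4\gamma_k\ln n$. For $s\ge\sqrt{Kn}$, take $t=\lceil s^2/(Kn)\rceil\le2s^2/(Kn)$. The probability that some set of $s$ items is not $t$-rich is at most
$$\binom ns\frac{(\gamma_kt\ln n)^s}{s!}\le\Big(\frac{e^2n\,\gamma_kt\ln n}{s^2}\Big)^s\le e^{-2s}.$$
The sum over $s\ge\sqrt n$ is at most $e^{-\sqrt n}$. This proves Theorem 2(b). ∎

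### 4.5 Proof of Theorem 1

For (a), take a safe rule and $K=c_k'\ln n$. Let $B$ be the boundary value in (1) on $K$-regular sequences, and let $B=n$ elsewhere. Theorem 2 gives both claims.

For (b), suppose that $B$ is $\epsilon$-valid with $\epsilon<1/2$, and that $\mu^n(B<n/4)\ge1/2$ for every finitely supported $\mu$. Put $k=n^2$ and
$$G=\{(x_1,\dots,x_k):B(x_1,\dots,x_n)<n/4\}.$$
We show that $G$ is a safe ordering rule, so that the ordering number is finite.

Given a $k$-tuple, draw $n$ of its positions independently and uniformly. A position is repeated with probability at most $\binom n2/k<1/2$. So some $n$ distinct positions give $B<n/4$, and $G$ is an ordering rule.

Suppose that a hiding tree has all its branches in $G$, and truncate it at depth $n$. Let $b_1,\dots,b_n$ be fair bits that generate the filtration, and put $X_m=x_{b_1\cdots b_m}$. Then $B<n/4$ always. On the other hand, $S(C_b)=0$ and $\Lambda(C_b)\ge\frac12\sum_mb_m$, so
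$$P(\Gamma\ge n/4)\ge1/2. \tag{7}$$
This contradicts validity. ∎

## 5. Proof of Theorem 3

We first recall the bound for one sequence of adapted indicators, with conditional means $p_m$, count $S$ and $\Lambda=\sum_mp_m$. For $\lambda>0$, the variable $e^{-\lambda S}/\prod_m(1-(1-e^{-\lambda})p_m)$ has mean one. Its denominator is at most $(1-(1-e^{-\lambda})\Lambda/n)^n$. Optimizing over $\lambda$ gives, for $0\le y<u<1$,
$$P(S\le ny,\ \Lambda\ge nu)\le\exp\Big(-n\int_y^u\frac{x-y}{x(1-x)}dx\Big)\le\exp\Big(-\frac{n(u-y)^2}{2\,(y(1-y)+u-y)}\Big).$$
A union bound over the values $S=0,\dots,n-1$ yields
$$P\Big(\Lambda-S>\sqrt{2S(1-S/n)\ell}+2\ell\Big)\le ne^{-\ell}. \tag{8}$$

We use two facts about o-minimal structures. First, definable families have finite VC dimension [15]. Second, they admit distal cell decompositions [16, Fact 2.8 and the examples after it]. This means that there are $a<\infty$ definable families of subsets of $\Theta$, called cells, each indexed by $\mathcal X^p$ for a fixed $p$, with the following property. For every finite nonempty $Z\subseteq\mathcal X$, each $\theta$ lies in a cell that is indexed by a member of $Z^p$ and on which $C_{\theta'}\cap Z$ is constant.

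To each cell associate the union $O$ of the sets $C_{\theta'}$ over that cell. Then, for all $C$ and $Z$, one of at most $a|Z|^p$ sets $O$ satisfies $O\supseteq C$ and $O\cap Z=C\cap Z$. The family $\mathcal D$ of all differences $O\setminus C$ is a finite union of definable families. Let $d$ be its VC dimension.

Put $h=\lceil\log_2n\rceil$ and $J_i=(2^i,2^{i+1}]\cap[n]$ for $0\le i<h$. Define $R$ as the largest value of $|\{m\in J_i:X_m\in D\}|$ over all $i$ and all $D\in\mathcal D$ that contain none of $X_1,\dots,X_{2^i}$. This statistic is definable, hence Borel.

Given $C$, use the set $\mathcal X$ at time 1. On $J_i$, use the set $O$ that belongs to $C$ and $Z=\{X_1,\dots,X_{2^i}\}$. The resulting sequence of supersets of $C$ is one of at most $(an^p)^h$ predictable sequences, each named by its indices. Its count exceeds $S(C)$ by at most $E=hR+1$.

Apply (8) to all these sequences, with $c$ so large that $n(an^p)^he^{-\ell}\le\epsilon$. Write $V=S(C)(1-S(C)/n)=n(1-\Delta_C^2)/4$. With probability at least $1-\epsilon$, for all $C$,
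$$\Lambda(C)-S(C)\le E+\sqrt{2(V+E)\ell}+2\ell\le\sqrt{2V\ell}+2E+3\ell.$$
Enlarging $c$ gives the stated inequality.

For exchangeable data, condition on the multiset of the first $\min(2^{i+1},n)$ observations. By the Sauer–Shelah lemma, $\mathcal D$ has at most $(n+1)^d$ traces on it. A trace with at least $r$ items misses the first $2^i$ positions with probability at most $2^{-r}$. Hence $P(R\ge r)\le h(n+1)^d2^{-r}$, which gives the tail bound for $R$. Finiteness of the ordering number follows from Theorem 1(b). ∎

## 6. Proof of Theorem 4

### 6.1 The class

We use the following case of Otto's theorem on fully symmetric, locally acyclic realisations. See [17, Definitions 2.14 and 2.15, Section 4], and [18] for the underlying finite groupoids.

*Let $V$ be a finite set and let $N\ge4$. Suppose that a family of bijections between subsets of $V$, called links, is closed under inversion. Then there is a finite set covered by subsets $U$, called charts, each labelled by a bijection $v\mapsto U_v$ from $V$, such that:*

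1. *For every chart $U$ and link $\rho$, some chart $U'$ has $U'_{\rho(v)}=U_v$ on the domain of $\rho$.*
2. *If two distinct charts meet, the change of labels on their intersection is a composition of one or more links.*
3. *The permutations that carry charts to charts and preserve labels act transitively on the charts.*
4. *The graph joining points of a common chart has no induced cycle of length $4,\dots,N$, and each of its cliques of size at most $N$ lies in a chart.*

For each $k\ge2$, let $V$ be the set of binary words of length $1,\dots,k$. Let the links be all permutations of each branch, and take $N=|V|+1$. No clique can then have $N$ points, so every clique lies in a chart. Let $\mathcal X$ be the disjoint union of these finite sets over all $k$. The class consists of the sets
$$C_{U,b}=\{U_{b_1\cdots b_{j-1}0}:b_j=1\},$$
where $U$ is a chart and $b$ is one of its branches. Every chart is a hiding tree.

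No two points of $C_{U,b}$ lie on a common branch of $U$. By property 2, any other chart meets $U$ within a branch. Hence
$$|C_{U,b}\cap U'|\le1\qquad\text{for }U'\ne U. \tag{9}$$

Consider three points of $C_{U,b}$. By (9), a member of the class that contains the two deepest of them belongs to the chart $U$. Since it contains the deepest point, it contains all three. So the VC dimension is at most 2.

### 6.2 Proof of (b)

Choose a chart $U$ of depth $n$ uniformly at random and reveal it at time 0. Let $X_m=U_{b_1\cdots b_m}$, where the $b_m$ are fair bits. Then (7) holds.

For fixed $b$, property 3 shows that $(X_1,\dots,X_n)$ is uniform on the set of $b$-branches of all charts of depth $n$. By property 1, this set is closed under permutations of the coordinates. So the sequence is exchangeable.

If the ordering number were finite, Theorem 1(a) with $\epsilon=1/4$ would give $P(\Gamma\ge n/4)\le1/4+e^{-\sqrt n}$ for large $n$. This contradicts (7).

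### 6.3 Proof of (a)

Put $\eta=n^{-2/5}$. Choose charts $U^1,U^2,\dots$ successively, for as long as it is possible to make the new part $H_i=U^i\setminus\bigcup_{j<i}U^j$ have $\mu$-measure at least $\eta$. This stops after $L\le1/\eta$ steps. The remaining set $W$ satisfies $\mu(U\cap W)<\eta$ for every chart $U$. We bound the deviation on each of the $L+1$ parts with failure probability $\epsilon'=\epsilon/(L+1)$, and let $B_\mu$ be the sum of the bounds.

*The parts $H_i$.* Map each point $U^i_{v0}\in H_i$ to the pair of endpoints of the dyadic subinterval of $[0,1]$ that belongs to the word $v1$. Map the other points of $H_i$ to distinct points outside $[0,1]^2$. Map $\mathcal X\setminus H_i$ to one further point outside that square.

Then $C_{U^i,b}\cap H_i$ is the preimage of $[0,\theta]\times[\theta,1]$, where $\theta$ is the midpoint of the dyadic interval of $b$. By (9), every other member of the class meets $H_i$ in at most one point. So all traces on $H_i$ are preimages of closed axis-parallel rectangles, possibly degenerate. Theorem 3 for rectangles gives a valid boundary whose expectation under $\mu^n$ is $O(\sqrt n\ln^2(n/\epsilon))$, with an absolute constant.

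*The part $W$.* Let $\omega=\max_US(U\cap W)$, which is observable. For $1\le m_1\le m_2\le n+1$, define predictable sets as follows.

- For $m_1<m<m_2$, let $D_m=\{X'_{m_1}\}$.
- For $m>m_2$, let $D_m=U\cap W$ if exactly one chart $U$ contains both $X'_{m_1}$ and $X'_{m_2}$.
- In all other cases, let $D_m=\emptyset$.

Put $\ell=\ln(2(n+1)^2/\epsilon')$ and apply Lemma 1 with $\lambda=1/2$ and the roles exchanged. With probability at least $1-\epsilon'/2$, we have $N'\le2N+4\ell$ for all pairs $(m_1,m_2)$.

Given $C$, let $m_1$ be the index of the first ghost in $C\cap W$, and let $m_2$ be the index of the first such ghost with a different value. An index that does not exist is taken to be $n+1$. By (9), $S'(C\cap W)\le N'+2$ and $N\le\omega$. Using (2) as in Section 4.3, we obtain, with probability at least $1-\epsilon'$,
$$\sup_C\Lambda(C\cap W)\le2\omega+4\ell+2+\sqrt n/2 .$$

It remains to estimate $\omega$ under $\mu^n$. Gyárfás, Hubenko and Solymosi [19] proved that a graph with $s$ vertices, average degree $\alpha s$ and no induced 4-cycle has a clique of size at least $\alpha^2s/10$.

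Let $\alpha$ be the probability that two independent $\mu$-points lie in $W$ and in a common chart. Approximate $\mu$ by a finitely supported law with rational weights. Replace each point of $W$ by a clique of proportional size, and represent the remaining mass by isolated vertices. This creates no induced 4-cycle. Every clique of the original graph lies in a chart, so passing to the limit gives $\alpha^2/10\le\eta$.

Now $E\,\omega(\omega-1)\le n^2\alpha$, and therefore $E\omega\le1+n(10\eta)^{1/4}=O(n^{9/10})$. Since also $L\sqrt n\le n^{9/10}$, the claim follows. ∎

## 7. Comparison

The points $x_{v0}$ of a hiding tree form a mistake tree in the sense of Littlestone. If the Littlestone dimension is less than $k$, the rule $G=\mathcal X^k$ is therefore safe. This is the case in which a constant boundary suffices [2, 3].

In the other direction, $n$ independent uniform points from a shattered set of size $2n$ always give $\Gamma\ge n/2$. By Theorem 1(a), a finite ordering number thus forces a finite VC dimension. Hence
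$$\text{finite Littlestone dimension}\ \Longrightarrow\ \text{finite ordering number}\ \Longrightarrow\ \text{finite VC dimension}.$$
Half-lines and Theorem 4 show that neither implication can be reversed.

For a single event, the inequalities of [1, 6, 7, 8] are sharper than ours. For half-lines, the bands of [10] have a smaller logarithmic factor. The proof of Theorem 3 shares with [10] the use of past observations to approximate the class. Theorem 1 assumes no such approximation, and it identifies all classes for which a useful inequality exists. By the central limit theorem, its rate is optimal up to logarithms as soon as the class contains a set other than $\emptyset$ and $\mathcal X$.

Foster, Rakhlin and Sridharan [20] study achievable data-dependent regret bounds through offset sequential complexities. The patches in Section 4.2 resemble predictors that may abstain, as studied under adversarial injections in [21, 22, 23]. In that model the clean points are assumed to be i.i.d., whereas a valid boundary may assume nothing about any of the points.

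Lemma 5 is related to the bounds of Raz [24] and of Cibulka and Kynčl [25] for families of permutations that miss an order on every $k$-set. We need a version in which that order may occur, but not richly.

## 8. Discussion and Conclusion

We have determined when independence can be treated as unconfirmed knowledge in a uniform concentration inequality. For a Borel-parametrized class of events, this is possible exactly when the ordering number is finite. In that case, giving up every statistical premise costs at most a class-dependent constant and a logarithmic factor on exchangeable data. Otherwise a guess of the law may still help, and for some classes nothing learned from the data can replace it.

The constants in Theorem 2 are large, and a direct check of regularity takes exponential time. The result establishes what is possible, and it is not a practical procedure.

Two questions are left open. The first is whether the logarithmic factor in Theorem 1(a) can be removed for every class of finite ordering number. The second is to characterize the classes that admit a sublinear boundary, uniformly over laws, when a guess of the law is supplied. Theorem 4 shows that these form a strictly larger family.
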